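# A short proof of the iteration-complexity of the first-order quadratic penalty method for convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the minimization of a smooth convex function over a simple compact convex set subject to an affine conic constraint. Lan and Monteiro showed that Nesterov's method, applied with restarts to the quadratic penalization of a perturbed problem, yields a near primal-dual optimal solution in $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ iterations. We give a short proof of this theorem, with the same method, parameters and constants. Weak duality bounds the infeasibility of the exact minimizer of the penalized problem, and Lipschitz continuity carries the optimality conditions from that point to the iterates. We also treat the case of an unknown multiplier norm and indicate how the other bounds of Lan and Monteiro follow.

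**Keywords:** Convex programming, quadratic penalty method, iteration-complexity, Lagrange multiplier

**AMS subject classification:** 90C25, 90C06, 49M37

## 1 Introduction

We study the convex programming (CP) problem

$$f^*:=\inf\{f(x):\mathcal A(x)\in\mathcal K^*,\ x\in X\}.\tag{1}$$

Here $X\subseteq\Re^n$ is a compact convex set onto which it is easy to project, $f$ is convex with $L_f$-Lipschitz gradient on $X$, the map $\mathcal A:\Re^n\to\Re^m$ is affine, and $\mathcal K^*$ is the dual of a closed convex cone $\mathcal K$.

Lan and Monteiro [4] analyzed several penalty methods for (1). Their main theorem concerns the one that adds a small quadratic term to $f$, penalizes the constraint quadratically, and runs Nesterov's optimal method [10] with restarts. It states that the optimality conditions of (1) are met within $\epsilon$ after $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ iterations, as opposed to $\mathcal O(\epsilon^{-2})$ without the perturbation. The theorem has two forms, Theorems 26 and 28 of [4], which Corollaries 27 and 29 extend to an unknown multiplier norm. It is the stronger of the two bounds for which the journal version [5] is quoted (see, e.g., [9]). Our numbering and comparisons refer to the report [4] only.

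Related bounds were later obtained for augmented Lagrangian methods. Lu and Zhou [7] reach the same order through an inexact proximal point analysis. For equality constraints, Burns and Liang [2] obtain near-optimal bounds from the hybrid proximal extragradient framework, and Sujanani, Ghadimi and Wolkowicz [14] remove the logarithm. These works concern other algorithms, and they must control errors along an outer loop of multiplier updates. We know of no earlier simplification of the proof for the penalty method.

In this paper we prove both forms of the theorem by one argument. The proof in [4] starts from a point with a small objective gap in the penalized problem. It converts the gap into an infeasibility bound using conic duality and the value function, and into a stationarity bound using several projected gradient inequalities. The second form needs a further comparison of two penalized problems. We argue instead at the *exact* minimizer $\bar x$ of the penalized problem. There stationarity is automatic, and the infeasibility bound is weak duality. Both residuals are then controlled by the distance to $\bar x$, whose square is halved at each restart. None of the conversions is needed. The only results quoted in this proof are standard facts on projections and Nesterov's $\mathcal O(1/k^2)$ estimate, which [4] also quotes.

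The method, its parameters, the restart argument and the doubling search are taken from [4]. The other ingredients also have precedents. Error estimates at exact penalized minimizers are classical (see Polyak [12]), and Koshal, Nedić and Shanbhag [3] give such estimates with primal and dual regularization. Making a gradient small by approaching a regularized minimizer is the idea of [11, 6]. The residual in Lemma 2 is a scaled form of Robinson's normal map [13]. Our contribution is the proof obtained by combining them.

Section 2 sets up the problem, and Section 3 collects what is needed about smooth minimization. The main theorem is proved in Section 4. Section 5 and the Appendix, on which that proof does not depend, cover the other bounds of [4].

### 1.1 Notation and terminology

Norms are Euclidean unless stated otherwise, $\log$ has base 2, and $\mathcal B(\eta)$ is the closed ball of radius $\eta$ about the origin. For a nonempty closed convex set $C$, we write $\Pi_C$, $d_C$ and $\mathcal N_C$ for its projection map, distance function and normal cone. We use the following textbook facts [1]:

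- $p=\Pi_C(u)$ if and only if $p\in C$ and $u-p\in\mathcal N_C(p)$;
- $\Pi_C$ and $I-\Pi_C$ are 1-Lipschitz;
- $d_C^2/2$ is convex with gradient $I-\Pi_C$;
- $\mathcal N_{\mathcal K^*}(p)=\{\lambda\in-\mathcal K:\langle\lambda,p\rangle=0\}$ for $p\in\mathcal K^*$.

For nonnegative scalars $s,p,q$, the quadratic formula gives

$$s^2\le ps+q\quad\Longrightarrow\quad s\le p+\sqrt q.\tag{2}$$

## 2 Problem of interest

Let $\mathcal A_0$ be the linear part of $\mathcal A$, let $a:=\|\mathcal A_0\|>0$, and let $D>0$ be the diameter of $X$.

**Assumption 1** *Problem (1) has a Lagrange multiplier, that is, a vector $\lambda^*\in-\mathcal K$ with $f^*=\min_{x\in X}\{f(x)+\langle\lambda^*,\mathcal A(x)\rangle\}$.*

We measure infeasibility by

$$r(x):=\mathcal A(x)-\Pi_{\mathcal K^*}(\mathcal A(x)),\qquad d(x):=\|r(x)\|=d_{\mathcal K^*}(\mathcal A(x)).$$

Both maps are $a$-Lipschitz. The notion of approximate solution is that of [4].

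**Definition 1** *For $\epsilon_p,\epsilon_d>0$, a pair $(x,\lambda)\in X\times(-\mathcal K)$ is an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1) if*

$$d(x)\le\epsilon_p,\qquad\langle\lambda,\Pi_{\mathcal K^*}(\mathcal A(x))\rangle=0,\tag{3}$$

$$\nabla f(x)+\mathcal A_0^*\lambda\in-\mathcal N_X(x)+\mathcal B(\epsilon_d).\tag{4}$$

Since $r(x)$ is normal to $\mathcal K^*$ at $\Pi_{\mathcal K^*}(\mathcal A(x))$, we have

$$r(x)\in-\mathcal K,\qquad\langle r(x),\Pi_{\mathcal K^*}(\mathcal A(x))\rangle=0,\qquad\langle r(x),\mathcal A(x)\rangle=d(x)^2.\tag{5}$$

Since $\mathcal A(x)-r(x)\in\mathcal K^*$, we also have

$$\langle\lambda,\mathcal A(x)\rangle\le\langle\lambda,r(x)\rangle\le\|\lambda\|\,d(x),\qquad\forall\lambda\in-\mathcal K.\tag{6}$$

For a fixed $x_0\in X$ and $\gamma\ge0$, the perturbed problem is

$$f_\gamma^*:=\min\Big\{f_\gamma(x):=f(x)+\frac\gamma2\|x-x_0\|^2:\ \mathcal A(x)\in\mathcal K^*,\ x\in X\Big\}.\tag{7}$$

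Multipliers enter the proof only through the next lemma. Its two cases correspond to the two forms of the main theorem.

**Lemma 1** *Suppose that either*

*a) $\Delta=0$ and $t\ge\|\lambda_\gamma^*\|$ for a Lagrange multiplier $\lambda_\gamma^*$ of (7); or*

*b) $\Delta=\gamma D^2$ and $t\ge\|\lambda^*\|$ for a Lagrange multiplier $\lambda^*$ of (1).*

*Then*

$$f_\gamma^*\le f_\gamma(x)+t\,d(x)+\Delta,\qquad\forall x\in X.\tag{8}$$

*Proof.* In case a), (6) gives $f_\gamma^*\le f_\gamma(x)+\langle\lambda_\gamma^*,\mathcal A(x)\rangle\le f_\gamma(x)+t\,d(x)$. In case b), it gives $f^*\le f(x)+t\,d(x)$, and (8) follows because $f\le f_\gamma\le f+\gamma D^2/2$ on $X$. ∎

## 3 Technical results

In this section, $\phi$ is a convex function with $M$-Lipschitz gradient on $X$, and $\bar x$ minimizes $\phi$ over $X$. The first subsection shows that a gradient step taken near $\bar x$ lands at a nearly stationary point. The second shows how to get near $\bar x$.

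### 3.1 The projected gradient step

For $x\in X$, define

$$x^+:=\Pi_X\big(x-\nabla\phi(x)/M\big).\tag{9}$$

**Lemma 2** *Let $x\in X$ and $e:=\|x-\bar x\|$. Then*

$$\|x^+-\bar x\|\le\sqrt2\,e,\qquad\nabla\phi(x^+)\in-\mathcal N_X(x^+)+\mathcal B(\sqrt8\,Me).$$

*Proof.* Put $u:=x-\nabla\phi(x)/M$ and $\bar u:=\bar x-\nabla\phi(\bar x)/M$. Then $\Pi_X(u)=x^+$, and $\Pi_X(\bar u)=\bar x$ by optimality. Expanding the square gives $\|u-\bar u\|^2\le2e^2$, since the cross term is nonpositive by monotonicity of $\nabla\phi$. The first claim follows. For the second, note that $M(u-x^+)\in\mathcal N_X(x^+)$ and

$$\nabla\phi(x^+)+M(u-x^+)=\big[\nabla\phi(x^+)-\nabla\phi(\bar x)\big]+M\big[(I-\Pi_X)(u)-(I-\Pi_X)(\bar u)\big].$$

Each of the two terms on the right has norm at most $\sqrt2\,Me$. ∎

### 3.2 Nesterov's optimal method

From a starting point $z\in X$, the method sets $x_0^{sd}=x_0^{ag}=z$ and computes, for $k=0,1,\dots$,

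$$y_k=\frac{2x_k^{ag}+k\,x_k^{sd}}{k+2},\qquad x_{k+1}^{sd}=y_k^+,\qquad x_{k+1}^{ag}=\Pi_X\Big(z-\frac1M\sum_{i=0}^k\frac{i+1}2\nabla\phi(y_i)\Big).$$

In particular, its first iterate is $x_1^{sd}=z^+$.

**Theorem 3** (Nesterov [10, Theorem 2]) *For every $k\ge1$,*

$$\phi(x_k^{sd})-\phi(\bar x)\le\frac{2M\|z-\bar x\|^2}{k(k+1)}.\tag{10}$$

Suppose now that $\phi$ is strongly convex with modulus $\gamma>0$, and let $\kappa:=M/\gamma\ge1$. The *restarted method* starts at any $z_0\in X$ and works in cycles of $T:=\lceil\sqrt{8\kappa}\,\rceil$ iterations. Cycle $j$ starts at $z_{j-1}$ and returns $z_j:=x_T^{sd}$.

**Corollary 4** *For every $j\ge1$,*

$$\frac\gamma2\|z_j-\bar x\|^2\le\phi(z_j)-\phi(\bar x)\le2^{-j}\,\frac{\gamma D^2}2.\tag{11}$$

*Proof.* The first inequality is strong convexity. By (10), the middle term is at most $\gamma\|z_{j-1}-\bar x\|^2/4$, so the second follows by induction. ∎

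## 4 The quadratic penalty method

This section proves the main theorem. Subsection 4.1 treats the exact minimizer of the penalized problem, Subsection 4.2 passes to the iterates, and Subsection 4.3 removes the need to know a multiplier norm.

For $\rho>0$, the penalized problem is

$$\min_{x\in X}\Big\{\Psi(x):=f_\gamma(x)+\frac\rho2\,d(x)^2\Big\}.\tag{12}$$

The function $\Psi$ is $\gamma$-strongly convex, and its gradient

$$\nabla\Psi(x)=\nabla f(x)+\gamma(x-x_0)+\rho\mathcal A_0^*r(x)\tag{13}$$

is Lipschitz with constant $M:=L_f+\gamma+\rho a^2$. We apply Section 3 with $\phi=\Psi$.

### 4.1 The exact minimizer

**Proposition 5** *Let $\bar x$ solve (12), and let $t,\Delta$ be as in Lemma 1. Then $d(\bar x)\le t/\rho+\sqrt{\Delta/\rho}$.*

*Proof.* The convex function $\Lambda(x):=f_\gamma(x)+\rho\langle r(\bar x),\mathcal A(x)\rangle$ has the same gradient at $\bar x$ as $\Psi$, so $\bar x$ also minimizes $\Lambda$ over $X$. Moreover, $\Lambda\le f_\gamma$ at feasible points because $r(\bar x)\in-\mathcal K$. Hence, by (5) and (8),

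$$f_\gamma(\bar x)+\rho\,d(\bar x)^2=\Lambda(\bar x)\le f_\gamma^*\le f_\gamma(\bar x)+t\,d(\bar x)+\Delta.$$

Cancel $f_\gamma(\bar x)$ and apply (2). ∎

### 4.2 Computation of a primal-dual approximate solution

Fix $\epsilon_p,\epsilon_d>0$. For $t\ge0$, let

$$\gamma:=\frac{\epsilon_d}{2D},\qquad\alpha(t):=t+\frac{\epsilon_d}{\sqrt{32}\,a},\qquad\rho(t):=\left(\frac{\sqrt\Delta+\sqrt{\Delta+4\alpha(t)\epsilon_p}}{2\epsilon_p}\right)^2,\tag{14}$$

where $\Delta=0$ in case a) and $\Delta=\gamma D^2=\epsilon_dD/2$ in case b). Equivalently, $\rho(t)$ is the positive root of

$$\frac{\alpha(t)}\rho+\sqrt{\frac\Delta\rho}=\epsilon_p.\tag{15}$$

Define also $S(t):=S_0+b\sqrt t$, where $b:=a\sqrt{2D/(\epsilon_p\epsilon_d)}$ and

$$S_0:=\begin{cases}\left[1+2D\left(\dfrac{L_f}{\epsilon_d}+\dfrac a{\sqrt{32}\,\epsilon_p}\right)\right]^{1/2}&\text{in case a),}\\[3ex]1+\sqrt{\dfrac{2L_fD}{\epsilon_d}}+\dfrac{aD}{\epsilon_p}+\sqrt{\dfrac{aD}{\sqrt8\,\epsilon_p}}&\text{in case b).}\end{cases}$$

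These are the quantities of [4, (59), (61)] in case a) and of [4, (66), (68)] in case b). Thus the next result contains Theorems 26 and 28 of [4].

**Theorem 6** *Let $t\ge0$ and apply the restarted method to (12) with $\gamma$ and $\rho=\rho(t)$ as in (14). Let $\tilde x$ be the iterate obtained after $J:=2\lceil\log4\kappa\rceil$ cycles and one more iteration, and let $\tilde\lambda:=\rho\,r(\tilde x)$. Then:*

*i) the number of iterations is at most $N(t):=\lceil8S(t)\rceil\,\lceil2\log(2S(t))\rceil$;*

*ii) $(\tilde x,\tilde\lambda)$ is an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1) whenever $d(\tilde x)\le\epsilon_p$;*

*iii) $d(\tilde x)\le\epsilon_p$ holds if $t\ge\|\lambda_\gamma^*\|$ in case a), or if $t\ge\|\lambda^*\|$ in case b).*

*Proof.* We have $\tilde x=z_J^+$, and Corollary 4 gives

$$e:=\|z_J-\bar x\|\le2^{-J/2}D\le\frac D{4\kappa}=\frac{\epsilon_d}{8M}.\tag{16}$$

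i) Since $\kappa\ge1$, we have $2T<2\sqrt{8\kappa}+2<8\sqrt\kappa$. The number of iterations is therefore

$$TJ+1\le(2T+1)\lceil\log4\kappa\rceil\le\lceil8\sqrt\kappa\,\rceil\,\lceil2\log(2\sqrt\kappa)\rceil.$$

It remains to see that $\kappa=1+L_f/\gamma+\rho a^2/\gamma$ satisfies $\sqrt\kappa\le S(t)$. In case a), $\rho=\alpha(t)/\epsilon_p$ and so $\kappa=S_0^2+b^2t$. In case b), (14) gives $\sqrt\rho\le\sqrt\gamma\,D/\epsilon_p+\sqrt{\alpha(t)/\epsilon_p}$, and subadditivity of the square root yields

$$\sqrt\kappa\le1+\sqrt{\frac{L_f}\gamma}+\frac{aD}{\epsilon_p}+a\sqrt{\frac{\alpha(t)}{\gamma\epsilon_p}}\le S(t).$$

ii) By (5), $\tilde\lambda\in-\mathcal K$ and the equation in (3) holds. By (13) and Lemma 2,

$$\nabla f(\tilde x)+\mathcal A_0^*\tilde\lambda=\nabla\Psi(\tilde x)-\gamma(\tilde x-x_0)\in-\mathcal N_X(\tilde x)+\mathcal B(\sqrt8\,Me+\gamma D).$$

The radius is at most $\epsilon_d/\sqrt8+\epsilon_d/2<\epsilon_d$, so (4) holds.

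iii) Since $d$ is $a$-Lipschitz and $M\ge\rho a^2$, Lemma 2, Proposition 5, (16) and (15) give

$$d(\tilde x)\le d(\bar x)+\sqrt2\,ae\le\frac t\rho+\sqrt{\frac\Delta\rho}+\frac{\epsilon_d}{\sqrt{32}\,a\rho}=\epsilon_p.\qquad∎$$

This proof also repairs a step of [4]. The proofs there use the estimate $d(x^+)\le\|\lambda^*\|/\rho+\sqrt{\delta/\rho}$ for a point $x$ with objective gap $\delta$ (see [4, (44)]), whose constant is too small. For example, take $X=[-1,1]^2$, $f(x)=3x_2^2/2$, $\mathcal A(x)=x_1$, $\mathcal K^*=\{0\}$, $\rho=1$ and $\gamma=0$. Then $\lambda^*=0$ and $M=4$, and $x=(1,0)$ has $\delta=1/2$, but $d(x^+)=3/4>\sqrt{1/2}$. Theorem 6 shows that Theorems 26 and 28 of [4] are nevertheless true as stated.

### 4.3 Unknown multiplier norm

By Theorem 6, a value of $t$ that is too small can spoil only the inequality $d(\tilde x)\le\epsilon_p$, which can be tested.

**Search Procedure:**

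1) Set $t_0:=(S_0/b)^2$ and $k=0$.

2) Compute $(\tilde x,\tilde\lambda)$ as in Theorem 6 with $t=t_k$. If $d(\tilde x)\le\epsilon_p$, **stop**.

3) Set $t_{k+1}=2t_k$, increase $k$ by one, and return to step 2.

The guesses $t_k$ are those of Corollaries 27 and 29 of [4]. The test there also asks that $\Psi(\tilde x)-\Psi(\bar x)\le\epsilon_d^2/(32M)$. This holds automatically, by (16) and by (10) with $k=1$.

**Corollary 7** *Let $t_*$ be the least norm of a Lagrange multiplier of (7) in case a), or of (1) in case b). The Search Procedure returns an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1) within $28N(t_*)$ iterations in total.*

*Proof.* By Theorem 6, the output is correct, and the procedure stops no later than the first index $K$ with $t_K\ge t_*$. Put $S_*:=S(t_*)\ge1$ and $\ell_*:=\lceil2\log(2S_*)\rceil\ge2$. Either $K=0$ or $t_K<2t_*$, and in both cases $2^{K/2}S_0=b\sqrt{t_K}\le\sqrt2\,S_*$. Hence

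$$S(t_k)=(1+2^{k/2})S_0\le\sqrt8\;2^{-(K-k)/2}S_*,\qquad0\le k\le K.$$

Since $\lceil8S\rceil\le9S$ for $S\ge1$, summing the geometric series gives

$$\sum_{k=0}^KN(t_k)\le\frac{9\sqrt8\,S_*(\ell_*+3)}{1-2^{-1/2}}\le224\,S_*\ell_*\le28N(t_*).\qquad∎$$

## 5 The other penalty methods

For completeness, this section derives the remaining bounds of [4]. Subsection 5.1 treats primal solutions, and Subsection 5.2 treats primal-dual solutions without perturbation. Here we follow the objective gap approach of [4], shortened by Lemma 1 and Proposition 5. Two constants differ from those printed in [4], as noted below.

### 5.1 Computation of a primal approximate solution

A point $x\in X$ is an *$(\epsilon_p,\epsilon_o)$-primal solution* if $d(x)\le\epsilon_p$ and $f(x)-f^*\le\epsilon_o$. The methods minimize $f_\gamma+p$, where $p$ is either $\rho d^2/2$ or the smoothed exact penalty

$$p(x):=\max_{y\in Y}\{\theta\langle y,\mathcal A(x)\rangle-\eta\tilde h(y)\},\qquad Y:=\{y\in-\mathcal K:\|y\|\le1\}.$$

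Here $\tilde h$ is continuous and $\tilde\sigma$-strongly convex on $Y$, with $0\le\tilde h\le\tilde D$. This $p$ is convex, and its gradient is Lipschitz with constant $\theta^2a^2/(\eta\tilde\sigma)$ [10, Theorem 1].

For the exact penalty, the norm on the multipliers may be arbitrary, with $d$ measured in the dual norm. Minimum norm duality [8, Section 5.13] states that $d(x)=\max_{y\in Y}\langle y,\mathcal A(x)\rangle$. Hence Lemma 1 remains valid, and $\theta d-\eta\tilde D\le p\le\theta d$.

When $\gamma=0$, the norm on $\Re^n$ may be arbitrary too. The general form of [10, Theorem 2] gives accuracy $\delta$ in $\lceil R\sqrt{M/\delta}\,\rceil$ iterations. Here $R:=2\sqrt{D_h/\sigma_h}$, where $\sigma_h$ is the modulus of the prox-function and $D_h$ bounds its Bregman distance from the starting point. In all cases $a$ is the corresponding operator norm.

Let $\tau:=\min\{\epsilon_o/2,\,t\epsilon_p\}$, and consider the following parameters. For the exact penalty take $\eta:=\delta/(2\tilde D)$.

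| Theorem of [4] | $\gamma$ | penalty parameter | $\delta$ | iterations |
|---|---|---|---|---|
| 15 | $0$ | $2t/\rho+\sqrt{2\epsilon_o/\rho}=\epsilon_p$ | $\epsilon_o$ | $\lceil R\sqrt{M/\epsilon_o}\,\rceil$ |
| 23 | $\epsilon_o/D^2$ | $\rho=4t/\epsilon_p$ | $\tau$ | $\lceil\sqrt{8M/\gamma}\,\rceil\lceil\log(\epsilon_o/\tau)\rceil$ |
| 31 | $0$ | $\theta=t+\epsilon_o/\epsilon_p$ | $\epsilon_o$ | $\lceil R\sqrt{2M/\epsilon_o}\,\rceil$ |
| 33 | $\epsilon_o/D^2$ | $\theta=2t$ | $\tau$ | $\lceil\sqrt{8M/\gamma}\,\rceil\lceil\log(\epsilon_o/\tau)\rceil$ |

In the first two rows $M=L_f+\gamma+\rho a^2$, and in the last two $M=L_f+\gamma+\theta^2a^2/(\eta\tilde\sigma)$.

**Proposition 8** *Let $t\ge\|\lambda_\gamma^*\|$, with $t>0$ if $\gamma>0$. In each row, Nesterov's method (restarted if $\gamma>0$) applied to $f_\gamma+p$ finds an $(\epsilon_p,\epsilon_o)$-primal solution within the listed number of iterations.*

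*Proof.* By the estimate just quoted, or by (11), the last iterate $x$ has gap at most $\delta$ in the first row and $\delta/2$ in the others. Since $p\le0$ at feasible points,

$$f_\gamma(x)+\omega(d(x))\le f_\gamma^*+\delta,$$

where $\omega(s)=\rho s^2/2$ or $\omega(s)=\theta s$, according to the penalty. Thus $f(x)-f^*\le\delta+\gamma D^2/2\le\epsilon_o$.

By Lemma 1(a), $s:=d(x)$ satisfies $\omega(s)\le ts+\delta$. In the first row, (2) gives $s\le\epsilon_p$. In the second, $2s^2/\epsilon_p\le s+\epsilon_p$, so $s\le\epsilon_p$. In the last two, $s\le\delta/(\theta-t)\le\epsilon_p$. ∎

Substituting $M$ and splitting the square roots gives the bounds (37), (54), (76) and (84) of [4]. The one difference is that the additive constant $1$ in (54) becomes $\sqrt8$, which is also what the majorization in [4] yields.

### 5.2 Primal-dual solutions without perturbation

**Proposition 9** *Let $\gamma=0$, $t\ge\|\lambda^*\|$ and $\rho=(t+\epsilon_d/(\sqrt8\,a))/\epsilon_p$. Let $x$ be obtained by $\lceil\sqrt{32}\,DM/\epsilon_d\rceil$ iterations of Nesterov's method on (12). Then $(x^+,\rho\,r(x^+))$ is an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1).*

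*Proof.* By (10), $x$ has gap at most $\delta:=\epsilon_d^2/(16M)$. The projection in (9) gives $\langle\nabla\Psi(x),x^+-x\rangle\le-M\|x^+-x\|^2$, so $\Psi(x^+)\le\Psi(x)-M\|x^+-x\|^2/2$. Hence $x^+$ has gap at most $\delta$, and

$$\nabla\Psi(x^+)-\nabla\Psi(x)+M(x-x^+)\in\nabla\Psi(x^+)+\mathcal N_X(x^+)$$

has norm at most $2\sqrt{2M\delta}<\epsilon_d$. This proves (4).

With $\Lambda$ as in Proposition 5, (6) gives

$$f(\bar x)+\rho\,d(\bar x)^2\le\Lambda(x^+)\le f(x^+)+\rho\,d(\bar x)d(x^+).$$

Therefore $\rho\,[d(x^+)-d(\bar x)]^2/2\le\Psi(x^+)-\Psi(\bar x)\le\delta$. Proposition 5 and $M\ge\rho a^2$ now yield $d(x^+)\le t/\rho+\sqrt{2\delta/\rho}\le\epsilon_p$. The remaining conditions follow from (5). ∎

This is Theorem 20 of [4] with an extra factor $\sqrt2$ in the count. The smaller constant printed there rests on the estimate discussed after Theorem 6.

## Appendix

The doubling searches for the methods of Section 5 stop once $t_k$ reaches the multiplier norm. Their total cost is bounded by the summation estimate in Proposition 24 of [4], whose proof there uses three auxiliary lemmas. Summing backwards from the last term proves it directly.

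**Proposition 10** *Let $\beta_0,\dots,\beta_L$, $p_1,\dots,p_L$, $\nu$ and $\bar t$ be positive. Define*

$$Q(t):=\sum_{l=1}^L\beta_lt^{p_l},\qquad\ell(t):=\max\{1,\lceil\log(\nu/t)\rceil\},\qquad W(t):=\lceil\beta_0+Q(t)\rceil\,\ell(t).$$

*Let $B:=\max\{\beta_0,1\}$, $t_0:=\min_{l\ge1}(B/\beta_l)^{1/p_l}$ and $t_k:=2^kt_0$, and let $K$ be the first index with $t_K\ge\bar t$. Then, with $p:=\min_lp_l$ and $q:=\max_lp_l$,*

$$\sum_{k=0}^KW(t_k)\le\frac{3\max\{L,2^q\}}{(1-2^{-p})^2}\,W(\bar t).$$

*Proof.* The choice of $t_0$ gives $B\le Q(t_0)\le LB$. For $0\le j\le K$, we thus have

$$\lceil\beta_0+Q(t_{K-j})\rceil\le3Q(t_{K-j})\le3\cdot2^{-pj}Q(t_K),\qquad\ell(t_{K-j})\le\ell(\bar t)+j\le(j+1)\ell(\bar t).$$

Either $K=0$ or $t_K<2\bar t$, so $Q(t_K)\le\max\{L,2^q\}\lceil\beta_0+Q(\bar t)\rceil$. The claim follows from $\sum_{j\ge0}(j+1)2^{-pj}=(1-2^{-p})^{-2}$. ∎

Taking $\nu\le\min\{t_0,\bar t\}$ gives the version without logarithmic factors, which serves the unperturbed methods.
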